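\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,pifont,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cO}{\mathcal{O}}

\title{The Magical Step of Momentum Conic Descent:\\ Sharp Exponents for Two Classes of Rank-One SDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum conic descent (MOCO) solves semidefinite programs (SDPs) at a guaranteed rate $\cO(1/k)$. A heuristic variant replaces line search by the ``magical'' step $2M/(k+2)$, where $M$ estimates the trace of the solution. This work determines the speed of that variant on two classes of SDPs with a rank-one solution, in terms of the ratio $\mu$ of $M$ to the true trace. Under strict complementarity and quadratic growth along the optimal ray, the error is $\Theta(k^{-2\mu})$ for every $\mu<2$, unless the method terminates. On one such instance no step size rule takes MOCO past $k^{-4}$, whereas without momentum the exponent $2\mu$ persists for all $\mu$. The picture reverses on noiseless isotropic problems, which include population phase retrieval. From any rank-one initialization neither parallel nor orthogonal to the signal, $\mu=1$ gives the error $\Theta(k^{-16/5})$. As $\mu$ grows, the exponent passes through three phases, $4\mu$, $8(1+\mu)/5$ and $1+2\mu$, where $\mu>1$ requires a checkable condition on the run. Without momentum, the exponent is at most $2$ for almost every initialization supported on a plane through the signal.
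\end{abstract}

\section{Introduction}

The subject of this work is the semidefinite program (SDP)
\begin{align}\label{eq.prob}
\min_{\X}~F(\X)\quad\text{s.t.}~~\X\in\mathbb{S}^n_+
\end{align}
where $F$ is smooth and convex, and the solution $\X^*$ has rank one. Such problems arise when a vector problem, for example phase retrieval, is lifted to matrices.

Conic descent (CD) \cite{duchi} handles \eqref{eq.prob} by alternating a Frank--Wolfe (FW) type step with a minimization over the current ray. Li and Giannakis \cite{moco} equipped CD with the heavy ball momentum of \cite{hfw}, and proved the rate $\cO(1/k)$ for the resulting method, MOCO. They also proposed to replace its line search by the ``magical'' step $2M/(k+2)$, with $M$ an estimate of $\tr\X^*$. This variant, MOCOh, was often faster than MOCO in their tests. Their analysis covers it only when $M=\tr\X^*$, and then yields $\cO(1/k)$ again. We ask how far this rate can be improved, how it depends on $M$, and whether momentum is responsible for the gain.

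The closest results concern FW without momentum on compact sets. Open-loop steps can beat $\cO(1/k)$ \cite{wkp}, and the step $\ell/(k+\ell)$ attains $\cO(k^{-\ell})$ under a strong growth property \cite{wpp}. When the trace is known, FW with line search converges linearly to a strictly complementary rank-one solution \cite{garber}. Strict complementarity can be dispensed with by a modified method that maintains a factorization of its iterate \cite{garber26}.

On the side of lower bounds, the weight that survives on old atoms has been exploited since \cite{canon}; see also \cite{survey}. FW with line search or short steps has worst-case error $\Omega(k^{-2})$ on a Euclidean ball \cite{halbey}. Over strongly convex sets, deterministic linear oracle methods obey a worst-case bound $\Omega(k^{-4})$ in high dimension \cite{grimmer}. None of these works determines the rate of gradient averaging on a fixed instance.

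With $\mu:=M/\tr\X^*$, our findings are the following.
\begin{enumerate}
\item[\ding{118}] Under strict complementarity and quadratic growth along the optimal ray, MOCOh either terminates or has error $\Theta(k^{-2\mu})$, for every $\mu<2$. The exact trace thus gives $\Theta(k^{-2})$, while $\mu<1/2$ loses even the rate $\cO(1/k)$.

\item[\ding{118}] On this class, the worst-case exponent of MOCOh is exactly $\min\{2\mu,4\}$. The barrier at $4$ holds for every step size rule, and it disappears when momentum is removed.

\item[\ding{118}] Our main result concerns noiseless isotropic problems, initialized in a plane through the signal. The exponent is $4\mu$ up to $\mu=2/3$, then $8(1+\mu)/5$ up to $\mu=3/2$, and $1+2\mu$ beyond. For $\mu>1$ this needs a condition on the run, which we verify for a nonempty open set of initializations. The exact trace gives $\Theta(k^{-16/5})$.

\item[\ding{118}] On the same problems, the method without momentum cannot beat $k^{-2}$, for any $M$ and almost every such initialization. Momentum can therefore improve the exponent by an arbitrary amount, whereas the gain proved in \cite{moco} is an additive term in an $\cO(1/k)$ bound.
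\end{enumerate}

\textbf{Notational conventions.} Matrices and vectors are bold; $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the trace, operator and Frobenius norms. We write $a_k\lesssim b_k$ if $a_k\le c\,b_k$ for all large $k$, and $a_k\asymp b_k$ if also $b_k\lesssim a_k$. Constants may depend on the instance, on $M$ and on the initialization. The letter $\nu$ denotes a small positive exponent that may decrease from line to line.

\section{The Magical Step}

This section fixes the setting, and shows that the heuristic converges for every $M$.

\subsection{Basic assumption}

\begin{assumption}[Rank-one solution]\label{as.1}
The function $F:\mathbb{S}^n\to\mathbb{R}$ is convex, and $\|\nabla F(\X)-\nabla F(\Y)\|_*\le L\|\X-\Y\|$. Problem \eqref{eq.prob} has a unique solution $\X^*=R\x\x^\top$, where $\|\x\|_2=1$ and $R>0$.
\end{assumption}

Uniqueness makes the sublevel sets of $F$ in $\mathbb{S}^n_+$ compact, so $F$ attains its minimum on every ray. By optimality, $\Sm:=\nabla F(\X^*)$ satisfies $\Sm\succeq\mathbf{0}$ and $\Sm\x=\mathbf{0}$.

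\subsection{The algorithm}

The initial matrix $\X_0\succeq\mathbf{0}$ is first rescaled to minimize $F$ on its ray. Then, for $k\ge0$,
\begin{subequations}\label{eq.alg}
\begin{align}
\g_k&=(1-\delta_k)\g_{k-1}+\delta_k\nabla F(\X_k)\label{eq.alg1}\\
\V_k&=\q_k\q_k^\top\label{eq.alg2}\\
\X_{k+1}&=\eta_k(\X_k+\theta_k\V_k)
\end{align}
\end{subequations}
where $\q_k$ is a unit eigenvector for the smallest eigenvalue of $\g_k$, and $\eta_k\ge0$ minimizes $F$ on the ray of $\X_k+\theta_k\V_k$. Thus $\X_k$ is the iterate of \cite{moco} after ray minimization, and
\begin{align}\label{eq.slack}
\langle\nabla F(\X_k),\X_k\rangle=0 .
\end{align}

Let $\gamma_k:=\frac{2}{k+2}$. The magical step is $\theta_k=M\gamma_k$. MOCOh combines it with $\delta_k=\gamma_k$, so that
\begin{align}\label{eq.avg}
\g_k=\frac{2}{(k+1)(k+2)}\sum_{j=0}^k(j+1)\nabla F(\X_j).
\end{align}
The same step with $\delta_k\equiv1$ will be called CDh. Throughout,
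\begin{align*}
\mu:=M/R,\qquad h_k:=F(\X_k)-F(\X^*).
\end{align*}

\begin{lemma}\label{lem.conv}
Under Assumption \ref{as.1}, MOCOh and CDh satisfy $h_k=\cO(k^{-\nu})$ for every $M>0$.
\end{lemma}

All proofs are in the Appendix.

\section{Rates under Strict Complementarity}

We first treat nondegenerate problems, in any dimension and from any initialization.

\subsection{The exact rate}

\begin{assumption}[Nondegeneracy]\label{as.2}
The matrix $\Sm$ has rank $n-1$, and $F(t\X^*)-F(\X^*)\ge c(t-1)^2$ for some $c>0$ and all $t$ near $1$.
\end{assumption}

The first condition is strict complementarity, the conic form of the eigengap assumption in \cite{garber}. For least squares with a trace penalty, the second condition only asks that the measurements of $\X^*$ are not all zero.

\begin{theorem}[Nondegenerate problems]\label{thm.sc}
Suppose that Assumptions \ref{as.1} and \ref{as.2} hold, and that $\X_k\ne\X^*$ for infinitely many $k$.
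\begin{enumerate}
\item[i)] CDh satisfies $h_k\asymp k^{-2\mu}$ for every $\mu>0$.
\item[ii)] MOCOh satisfies $h_k\asymp k^{-2\mu}$ for $0<\mu<2$. For $\mu\ge2$, it satisfies $k^{-2\mu}\lesssim h_k\lesssim k^{-p}$ for every $p<4$.
\end{enumerate}
\end{theorem}

An error in $M$ therefore changes the exponent itself. The upper bound in i) is a conic analogue of the rate in \cite{wpp}, and the lower bounds use the surviving weight idea of \cite{canon}. The upper bound in ii) needs more, because $\g_k$ forgets its past only at the rate $k^{-2}$.

\subsection{A barrier created by momentum}

The restriction $\mu<2$ cannot be removed. Take $n=2$ and
\begin{align}\label{eq.ex}
F(\X)=\tfrac12(\langle\G,\X\rangle-1)^2+\tfrac12(X_{22}+1)^2,~~
\G=\begin{bmatrix}1&1\\1&2\end{bmatrix}.
\end{align}
Assumptions \ref{as.1} and \ref{as.2} hold with $\X^*=\e_1\e_1^\top$ and $\Sm=\e_2\e_2^\top$.

\begin{theorem}[Barrier]\label{thm.barrier}
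Consider \eqref{eq.ex} with $\X_0=\mathbf{0}$, and let $\V_k$ be given by \eqref{eq.alg1}--\eqref{eq.alg2} with $\delta_k=\gamma_k$. Let $\X_{k+1}$ be any nonnegative combination of $\V_0,\dots,\V_k$ that satisfies \eqref{eq.slack}. Then
\begin{align*}
h_k\ge\frac{1}{8k^2(k+1)^2},\qquad\forall k\ge1 .
\end{align*}
Moreover, MOCOh with $\mu=2$ has $h_k\gtrsim k^{-4}\log k$.
\end{theorem}

This covers line search, every predetermined step, and even reoptimization of all past weights.

\begin{corollary}
The supremum of all $p$ such that MOCOh has $h_k=\cO(k^{-p})$, for all instances obeying Assumptions \ref{as.1} and \ref{as.2} and all initializations, is $\min\{2\mu,4\}$.
\end{corollary}

\section{Rates for Noiseless Problems}

If the data are fitted exactly, then $\Sm=\mathbf{0}$ and Assumption \ref{as.2} fails. The eigengap of $\g_k$ closes as the method converges, and the role of momentum is reversed.

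\subsection{Problem statement}

For $\chi\ge0$ and $n\ge2$, consider the isotropic objective
\begin{align}\label{eq.iso}
F(\X)=\tfrac12\|\X-\X^*\|_F^2+\tfrac{\chi}{2}(\tr\X-R)^2 .
\end{align}
The choice $\chi=0$ is matrix completion with all entries observed. For $\chi=\frac12$, one has $F(\X)=\frac14\mathbb{E}[(\mathbf{a}^\top\X\mathbf{a}-\mathbf{a}^\top\X^*\mathbf{a})^2]$ with $\mathbf{a}$ standard Gaussian. This is the population loss of noiseless phase retrieval.

\begin{definition}
An initialization $\X_0\succeq\mathbf{0}$ is \emph{planar} if its range lies in a two-dimensional subspace containing $\x$, and $\X_0$ does not commute with $\X^*$.
\end{definition}

Every lifted guess $\x_0\x_0^\top$ is planar, unless $\x_0$ is parallel or orthogonal to $\x$. After scaling and rotating, we assume that $R=1$, $\x=\e_1$, and that the plane is spanned by $\e_1$ and $\e_2$.

\subsection{An oscillator inside MOCOh}

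The iterates will be shown to stay in the plane. Write
\begin{align*}
\X_k=\begin{bmatrix}y_k&a_k\\a_k&m_k\end{bmatrix},\qquad v_k:=(\V_k)_{22}
\end{align*}
and define
\begin{align*}
A_k&:=(k+1)a_k,& C_k&:=\textstyle\sum_{j=0}^kA_j,\\
D_k&:=(k+1)(1-y_k+m_k),& W_k&:=\textstyle\sum_{j=0}^kD_j .
\end{align*}
Up to the normalization in \eqref{eq.avg}, $C_k$ is the off-diagonal entry of $\g_k$, and $W_k$ is the difference of its diagonal entries.

\begin{lemma}\label{lem.plane}
On \eqref{eq.iso} with a planar initialization, MOCOh stays in the plane, and $m_k,D_k,\eta_k>0$. With $r_k:=\frac{k+2}{k+1}\eta_k$,
\begin{subequations}
\begin{align}
A_{k+1}&=r_kA_k-\eta_k(1-2v_k)\frac{2\mu}{W_k}C_k\label{eq.A}\\
m_{k+1}&=\eta_k(m_k+\theta_kv_k)\label{eq.m}\\
\frac{C_k^2}{W_k^2}&=\frac{v_k(1-v_k)}{(1-2v_k)^2},\qquad 0\le v_k<\tfrac12 .\label{eq.v}
\end{align}
\end{subequations}
In addition, $h_k\asymp a_k^2+m_k^2$, $D_k\asymp km_k$, $W_k\lesssim k^{2-\nu}$, $\eta_k=1+\cO(1/k)$, and $\sum_{k\ge1}|\eta_k-1+2\mu/k|<\infty$.
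\end{lemma}

Equation \eqref{eq.A} describes an oscillator with position $C_k$, velocity $A_k$, and squared frequency about $2\mu/W_k$. By \eqref{eq.m} and \eqref{eq.v}, its oscillation adds mass to $m_k$. This mass increases $W_k$, which in turn calms the oscillation. The rate of MOCOh is set by the balance of these two effects.

A discrete oscillator of this kind is stable when its squared frequency is below $4$. Since $W_k$ increases, the relevant condition is
\begin{align}\label{eq.cond}
W_k>\mu/2\quad\text{for some }k .
\end{align}

\begin{lemma}\label{lem.cond}
In the setting of Lemma \ref{lem.plane}, condition \eqref{eq.cond} holds: i) whenever $\mu\le1$; ii) whenever $\mu\le2$ and $\x^\top\X_0\x\le\frac12\tr\X_0$; and iii) for each $\mu>0$, on a nonempty open set of initializations in $\mathbb{S}^2_+$.
\end{lemma}

Case ii) includes every planar $\x_0\x_0^\top$ at an angle of at least $45^\circ$ from the line of the signal.

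The next lemma rules out sudden bursts of the energy $E_k:=A_k^2+C_k^2/W_k$.

\begin{lemma}\label{lem.double}
In the setting of Lemma \ref{lem.plane}, condition \eqref{eq.cond} implies $W_{4k}\lesssim W_k$, $D_k\lesssim W_k/k$, and $E_k\lesssim W_k^2/k^2$.
\end{lemma}

The frequency hence changes little during one period. The ratio of energy to frequency then behaves as an adiabatic invariant, which only the factors $r_k$ can alter.

\begin{lemma}\label{lem.wkb}
In the setting of Lemma \ref{lem.plane}, condition \eqref{eq.cond} implies $E_k\asymp k^{1-2\mu}W_k^{-1/2}$, and
\begin{align*}
\frac1N\sum_{k=N}^{2N-1}A_k^2\asymp E_N,\qquad
\frac1N\sum_{k=N}^{2N-1}v_k\asymp\frac{E_N}{W_N}.
\end{align*}
\end{lemma}

The proof borrows Pr\"ufer variables and summation by parts from the asymptotic theory of linear difference equations \cite{benzaid,kls}. There the coefficients are given in advance. Here they are produced by the oscillation, which is why Lemma \ref{lem.double} is needed.

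\subsection{Convergence}

Since MOCOh need not decrease the objective, let $\bar h_k:=\sup_{j\ge k}h_j$.

\begin{theorem}[Noiseless problems]\label{thm.main}
Run MOCOh on \eqref{eq.iso} from a planar initialization. If $\mu>1$, assume also \eqref{eq.cond}. Then
\begin{align*}
\bar h_k\asymp\begin{cases}
k^{-4\mu},&0<\mu<2/3\\
k^{-8/3}(\log k)^{4/5},&\mu=2/3\\
k^{-8(1+\mu)/5},&2/3<\mu<3/2\\
k^{-4}(\log k)^{-1/5},&\mu=3/2\\
k^{-1-2\mu},&\mu>3/2 .
\end{cases}
\end{align*}
For $\mu<3/2$ the same estimates hold for $h_k$ itself. In particular, $M=\tr\X^*$ gives $h_k\asymp k^{-16/5}$.
\end{theorem}

Exponents above $4$ do not conflict with \cite{grimmer}, because here the instance is fixed and the constants depend on the run.

\subsection{The role of momentum}

By \eqref{eq.avg} and \eqref{eq.cond}, momentum keeps the eigengap of $\g_k$ within the plane large enough for the oscillation to remain stable, however small the error becomes. Without momentum, this eigengap is at most $2\sqrt{h_k}$, and the step overshoots once the error is small.

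\begin{theorem}[No momentum]\label{thm.cd}
For every $M>0$ and Lebesgue almost every initialization in $\mathbb{S}^2_+$, CDh on \eqref{eq.iso} satisfies
\begin{align*}
\limsup_{k\to\infty}\,k^2h_k\ge M^2/4 .
\end{align*}
\end{theorem}

Combining Theorems \ref{thm.main} and \ref{thm.cd} with Lemma \ref{lem.cond} iii) gives an unbounded separation.

\begin{corollary}
For every $p>0$, there are $M>0$ and a set of initializations of positive measure in $\mathbb{S}^2_+$ from which, on \eqref{eq.iso}, MOCOh has $h_k=\cO(k^{-p})$ while CDh does not have $h_k=o(k^{-2})$.
\end{corollary}

\section{Conclusion}

With the exact trace, the magical step improves the $\cO(1/k)$ guarantee of MOCO to $\Theta(k^{-2})$ on nondegenerate rank-one SDPs where it does not terminate, and to $\Theta(k^{-16/5})$ on noiseless isotropic ones with a planar initialization. Momentum caps the worst-case exponent at $4$ in the first class, and removes a cap at $2$ in the second. All rates are asymptotic, and we have not bounded the time at which they set in. Theorem \ref{thm.main} leaves open general measurement operators, nonplanar initializations, and runs with $\mu>1$ that violate \eqref{eq.cond}.

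\appendix

One elementary fact is used repeatedly. Let $\mathbf{B}\in\mathbb{S}^2$ have eigengap $\Gamma=\sqrt{(B_{22}-B_{11})^2+4B_{12}^2}>0$. The projector $\V$ on its bottom eigenvector satisfies
\begin{align}\label{eq.eig}
V_{12}=-\frac{B_{12}}{\Gamma},\qquad 1-2V_{22}=\frac{B_{22}-B_{11}}{\Gamma}
\end{align}
and $V_{12}^2=V_{22}(1-V_{22})$.

\subsection{Proof of Lemma \ref{lem.conv}}

Define
\begin{align*}
u_k:=\langle\g_k,\X^*-R\V_k\rangle\ge0,\qquad p_k:=-R\langle\nabla F(\X_k),\V_k\rangle .
\end{align*}
Convexity and \eqref{eq.slack} give $\langle\nabla F(\X_k),\X^*\rangle\le-h_k$. Also, $\langle\g_{k-1},\V_k\rangle\ge\langle\g_{k-1},\V_{k-1}\rangle$. Hence, for $k\ge1$,
\begin{align}\label{eq.u}
u_k\le(1-\delta_k)u_{k-1}+\delta_k(p_k-h_k).
\end{align}
Smoothness and ray minimization give
\begin{align*}
h_{k+1}\le h_k-\mu\gamma_kp_k+LM^2\gamma_k^2/2 .
\end{align*}
For MOCOh let $\mathcal{L}_k:=h_k+\mu u_{k-1}$. For CDh, where \eqref{eq.u} reads $p_k\ge h_k+u_k$, let $\mathcal{L}_k:=h_k$. In both cases,
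\begin{align*}
\mathcal{L}_{k+1}\le(1-\min\{\mu,1\}\gamma_k)\mathcal{L}_k+LM^2\gamma_k^2/2 .
\end{align*}
Unrolling gives $\mathcal{L}_k=\cO(k^{-\nu})$ for any $\nu<\min\{2\mu,1\}$.

\subsection{Proof of Theorem \ref{thm.sc}}

\textbf{Local estimates.} Lemma \ref{lem.conv} and compactness of sublevel sets give $\X_k\to\X^*$. We only consider $k$ so large that $\tau_k:=\tr\X_k$ is close to $R$. Put
\begin{align*}
\hat\X_k:=\X_k/\tau_k,\quad s_k:=R\langle\Sm,\hat\X_k\rangle,\quad\sigma_k:=R\langle\Sm,\V_k\rangle .
\end{align*}
Convexity gives $h_k\ge\langle\Sm,\X_k\rangle$, so $s_k\le(1+o(1))h_k$. As in \cite[Lemma 3]{garber}, every $\Y\succeq\mathbf{0}$ of unit trace satisfies
\begin{align}\label{eq.qg}
\|\Y-\x\x^\top\|_F^2\le2(1-\x^\top\Y\x)\lesssim\langle\Sm,\Y\rangle
\end{align}
because $\Sm$ is positive definite on $\x^\perp$. By convexity, smoothness and \eqref{eq.qg},
\begin{align*}
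F(\tau_k\x\x^\top)&\le F(\X_k)+\langle\nabla F(\tau_k\x\x^\top),\tau_k\x\x^\top-\X_k\rangle\\
&\le F(\X_k)-\langle\Sm,\X_k\rangle+\cO(|\tau_k-R|\sqrt{h_k}).
\end{align*}
Growth along the ray now gives $(\tau_k-R)^2\lesssim h_k+|\tau_k-R|\sqrt{h_k}$, that is, $|\tau_k-R|\lesssim\sqrt{h_k}$. Therefore $\|\X_k-\X^*\|\lesssim\sqrt{h_k}$, and
\begin{align}\label{eq.grad}
\|\nabla F(\X_k)-\Sm\|_*\lesssim\sqrt{h_k},\qquad\|\g_k-\Sm\|_*\lesssim k^{-\nu}.
\end{align}

Let $\lambda_k$ be the smallest eigenvalue of $\g_k$, so that $|\lambda_k|\le\|\g_k-\Sm\|_*$. Choose the sign of $\q_k$ so that $\q_k^\top\x\ge0$, and set $\mathbf{d}:=\x-\q_k$. Then
\begin{align*}
u_k=R\,\mathbf{d}^\top(\g_k-\lambda_k\mathbf{I})\mathbf{d},\qquad\sigma_k=R\,\mathbf{d}^\top\Sm\mathbf{d}.
\end{align*}
Since $\|\mathbf{d}\|_2^2\le2(1-(\q_k^\top\x)^2)\lesssim\sigma_k$, we obtain
\begin{align}\label{eq.sigma}
\sigma_k=(1+\cO(k^{-\nu}))u_k .
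\end{align}

\textbf{Lower bound.} We have $\hat\X_{k+1}=(1-w_k)\hat\X_k+w_k\V_k$, where $w_k:=\theta_k/(\tau_k+\theta_k)=\mu\gamma_k+\cO(k^{-1-\nu})$. Hence
\begin{align}\label{eq.s}
s_{k+1}=(1-w_k)s_k+w_k\sigma_k .
\end{align}
If $s_k=0$, then $\X_k$ lies on the optimal ray, and so equals $\X^*$. Thus $s_k>0$ for some large $k$, and \eqref{eq.s} gives $h_k\gtrsim s_k\gtrsim k^{-2\mu}$.

\textbf{Upper bound.} By \eqref{eq.qg} and \eqref{eq.sigma}, $\|\V_k-\hat\X_k\|^2\lesssim h_k+u_k$. By \eqref{eq.slack},
\begin{align*}
p_k=s_k-\sigma_k-R\langle\nabla F(\X_k)-\Sm,\V_k-\hat\X_k\rangle
\end{align*}
so \eqref{eq.grad} gives $|p_k|\lesssim h_k+u_k$. The point $\X_k+\tau_kw_k(\V_k-\hat\X_k)$ lies on the ray of $\X_{k+1}$, and $\tau_kw_k=\theta_k+\cO(k^{-2})$. Bounding $F$ at this point by smoothness,
\begin{align}\label{eq.h}
h_{k+1}\le h_k-\mu\gamma_kp_k+\cO(k^{-2})(h_k+u_k).
\end{align}
For CDh, $p_k\ge h_k+u_k$ gives $h_{k+1}\le(1-\mu\gamma_k+\cO(k^{-2}))h_k$. This proves i).

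For MOCOh, fix $\kappa\in[0,1)$ and let $\tilde h_k:=h_k-\kappa s_k\asymp h_k$. Add \eqref{eq.h}, $\mu$ times \eqref{eq.u}, and $-\kappa$ times \eqref{eq.s}. The terms in $p_k$ cancel, and \eqref{eq.sigma} yields
\begin{align*}
\tilde h_{k+1}+\mu(1+\kappa\gamma_k)u_k\le{}&(1-\mu\gamma_k)\tilde h_k+\mu(1-\gamma_k)u_{k-1}\\
&+\cO(k^{-1-\nu})(h_k+u_k).
\end{align*}
Set $\mathcal{L}_k:=\tilde h_k+\mu(1+\kappa\gamma_{k-1})u_{k-1}$. Then $h_k+u_k\lesssim\mathcal{L}_k+\mathcal{L}_{k+1}$, and $\frac{1-\gamma_k}{1+\kappa\gamma_{k-1}}=1-(1+\kappa)\gamma_k+\cO(k^{-2})$. Consequently,
\begin{align*}
\mathcal{L}_{k+1}\le\big(1-\min\{\mu,1+\kappa\}\gamma_k+\cO(k^{-1-\nu})\big)\mathcal{L}_k .
\end{align*}
Thus $h_k\lesssim k^{-2\min\{\mu,1+\kappa\}}$. Taking $\kappa$ close to $1$ proves ii).

\subsection{Proof of Theorem \ref{thm.barrier}}

Let $\xi_k:=1-\langle\G,\X_k\rangle$ and $m_k:=(\X_k)_{22}$. Then
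\begin{align*}
\nabla F(\X_k)=(1+m_k)\e_2\e_2^\top-\xi_k\G
\end{align*}
and \eqref{eq.slack} reads $m_k(1+m_k)=\xi_k(1-\xi_k)$. Hence $0\le\xi_k\le1$ and $m_k\le\frac14$. The residuals $\xi_k$ never change sign, so they cannot cancel in \eqref{eq.avg}. As $\xi_0=1$,
\begin{align*}
\frac{2}{(j+1)(j+2)}\le-(\g_j)_{12}\le1,\quad 0\le(\g_j)_{22}-(\g_j)_{11}\le\frac54 .
\end{align*}
The eigengap of $\g_j$ is therefore below $3$. Put $\epsilon:=\frac{4}{27}k^{-2}(k+1)^{-2}\le\frac1{27}$. For $j<k$, \eqref{eq.eig} gives $(\V_j)_{22}\ge(\V_j)_{12}^2\ge3\epsilon$. Since $\G\preceq3\mathbf{I}$, it follows that $m_k\ge3\epsilon\tr\X_k\ge\epsilon(1-\xi_k)$. Therefore
\begin{align*}
h_k\ge\frac{\xi_k^2}{2}+\epsilon(1-\xi_k)\ge\epsilon-\frac{\epsilon^2}{2}\ge\frac{1}{8k^2(k+1)^2}.
\end{align*}
For MOCOh with $\mu=2$, we have $\sigma_j=(\V_j)_{22}\gtrsim j^{-4}$. Unrolling \eqref{eq.s} from a large index $k_0$ gives $h_k\gtrsim s_k\gtrsim k^{-4}\sum_{j=k_0}^{k-1}j^3\sigma_j\gtrsim k^{-4}\log k$.

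\subsection{Proof of Lemma \ref{lem.plane}}\label{app.plane}

Ray minimization multiplies a nonzero $\Y\succeq\mathbf{0}$ by
\begin{align*}
\frac{Y_{11}+\chi\tr\Y}{\|\Y\|_F^2+\chi(\tr\Y)^2}
\end{align*}
which is positive if $Y_{11}>0$. A planar initialization has $a_0\ne0$, and hence $y_0,m_0>0$. For an iterate in the plane, with $\tau_k=y_k+m_k$, identity \eqref{eq.slack} reads
\begin{align}\label{eq.y}
(1-y_k)(y_k+\chi\tau_k)=2a_k^2+m_k^2+\chi\tau_km_k .
\end{align}
So $y_k,m_k>0$ implies $y_k<1$ and $D_k>0$. Up to a multiple of $\mathbf{I}$, the matrix $\g_k$ is an average of the matrices $\X_j-\X^*$ with $j\le k$. This average is supported on the plane and has a negative $(1,1)$ entry, so $\q_k$ lies in the plane. By induction all iterates stay there, with $y_k,m_k,\eta_k>0$.

Lemma \ref{lem.conv} gives $\|\X_k-\X^*\|_F\lesssim k^{-\nu}$. Since $a_k^2\le y_km_k$, \eqref{eq.y} gives $1-y_k\lesssim m_k$. The claims on $h_k$, $D_k$ and $W_k$ follow. By \eqref{eq.slack}, $\|\X_k\|_F^2+\chi\tau_k^2=y_k+\chi\tau_k$, and so
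\begin{align}
\eta_k&=\frac{y_k+\chi\tau_k+\theta_k(1-v_k+\chi)}{y_k+\chi\tau_k+2\theta_k(\langle\X_k,\V_k\rangle+\chi\tau_k)+(1+\chi)\theta_k^2}\nonumber\\
&=1-\theta_k+\frac{\theta_kv_k}{1+\chi}+\cO(k^{-1-\nu}).\label{eq.eta}
\end{align}
Everything up to this point also holds for CDh.

Equation \eqref{eq.m} is the $(2,2)$ entry of the update. It gives $\theta_kv_k=m_{k+1}-m_k+\cO(k^{-1-\nu})$, so $\sum_k\theta_kv_k<\infty$. With \eqref{eq.eta}, this proves the claims on $\eta_k$. Finally, \eqref{eq.avg} and \eqref{eq.eig} give $v_k<\frac12$ and $(\V_k)_{12}=-(1-2v_k)C_k/W_k$, which proves \eqref{eq.A} and \eqref{eq.v}.

\textbf{Consequences.} Three facts are recorded for later use. First, \eqref{eq.v} gives
\begin{align}\label{eq.vC}
v_k\le C_k^2/W_k^2,\quad\text{and}\quad C_k^2/W_k^2\le4v_k~\text{ if }v_k\le\tfrac14 .
\end{align}
Second, $\prod_{l=j}^{k-1}\eta_l\asymp(j/k)^{2\mu}$ uniformly in $1\le j\le k$. Unrolling \eqref{eq.m},
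\begin{align}\label{eq.mass}
k^{2\mu}m_k\asymp j^{2\mu}m_j+\sum_{l=j}^{k-1}l^{2\mu-1}v_l .
\end{align}
Third, \eqref{eq.mass} shows that $m_k\gtrsim m_{2N}$ for $2N\le k\le4N$, and hence
\begin{align}\label{eq.block}
\max_{N\le k\le2N}m_k+\frac1N\sum_{k=N}^{2N-1}v_k\lesssim m_{2N}\lesssim\frac{W_{4N}}{N^2}.
\end{align}

\subsection{Proof of Lemma \ref{lem.cond}}

For i), \eqref{eq.mass} gives $D_k\gtrsim k^{1-2\mu}$, so $W_k\to\infty$. For ii), $y_0\le m_0$ gives $W_1>W_0\ge1\ge\mu/2$.

For iii), $W_k$ is continuous in the initialization, so one positive definite example suffices. Fix $J\ge1$ with $\theta_J<1$, and start on the ray of
\begin{align*}
\begin{bmatrix}1&\epsilon^{J+1/2}\\ \epsilon^{J+1/2}&\epsilon\end{bmatrix}.
\end{align*}
In the rest of this proof, asymptotic notation refers to $\epsilon\to0$. We claim that for $0\le j\le J$,
\begin{align*}
\X_j\to\X^*,\quad m_j\asymp W_j\asymp\epsilon,\quad|a_j|\asymp|C_j|\asymp\epsilon^{J-j+1/2}.
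\end{align*}
This holds for $j=0$ by \eqref{eq.y}. Suppose that it holds for some $j<J$. Then $|C_j|/W_j\asymp\epsilon^{J-j-1/2}\le\sqrt\epsilon$. Hence $v_j\lesssim\epsilon$ and $\eta_j\to1/(1+\theta_j)$, while $|(\V_j)_{12}|\asymp\epsilon^{J-j-1/2}$ dominates both $a_j$ and $C_j$. The update and \eqref{eq.y} give the claim for $j+1$.

At $j=J$ we get $|C_J|/W_J\to\infty$, so $v_J\to\frac12$. By the first line of \eqref{eq.eta},
\begin{align*}
\eta_J\to\frac{1+\chi+\theta_J(\frac12+\chi)}{(1+\chi)(1+\theta_J^2)+2\theta_J(\frac12+\chi)}>\frac12 .
\end{align*}
For small $\epsilon$, therefore, $W_{J+1}\ge(J+2)m_{J+1}\ge2\mu\eta_Jv_J>\mu/2$.

\subsection{Proof of Lemma \ref{lem.double}}

\textbf{Step 1: Pr\"ufer variables.} Let $\omega_k:=\sqrt{2\mu/W_k}$. By \eqref{eq.cond}, for large $k$ we can write $\omega_k=2\sin(\varphi_k/2)$, where $\varphi_k$ is decreasing and $0<\varphi_k\le\bar\varphi<\pi$. Define
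\begin{align*}
z_k:=C_k-e^{-\ii\varphi_k}C_{k-1},\qquad Z_k:=|z_k|/\cos(\varphi_k/2).
\end{align*}
Direct computation gives
\begin{align}
A_k&=\frac{\re(e^{\ii\varphi_k/2}z_k)}{\cos(\varphi_k/2)},\qquad
\omega_kC_k=\frac{\im(e^{\ii\varphi_k}z_k)}{\cos(\varphi_k/2)}\label{eq.AC}\\
Z_k^2&=(C_k-C_{k-1})^2+\tan^2(\varphi_k/2)(C_k+C_{k-1})^2.\label{eq.Z}
\end{align}
Hence $Z_k^2\asymp E_k$, and $v_k\lesssim Z_k^2/W_k$ by \eqref{eq.vC}. Since $2-\omega_k^2=2\cos\varphi_k$, equation \eqref{eq.A} becomes
\begin{align}
&C_{k+1}-e^{-\ii\varphi_k}C_k=e^{\ii\varphi_k}z_k+\Delta_k\label{eq.z}\\
&\Delta_k:=(r_k-1)A_k+(1-\eta_k+2\eta_kv_k)\omega_k^2C_k .\nonumber
\end{align}
Here $|\Delta_k|\lesssim(1/k+v_k\omega_k)Z_k$. The form \eqref{eq.Z} increases with the angle, and $\varphi_{k+1}\le\varphi_k$. So $Z_{k+1}$ is at most the modulus of \eqref{eq.z} divided by $\cos(\varphi_k/2)$. For some constant $c$ and all large $k$, this gives
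\begin{align}\label{eq.energy}
Z_{k+1}\le\big(1+c/k+cZ_k^2W_k^{-3/2}\big)Z_k .
\end{align}

\textbf{Step 2: every block has a point of low energy.} Let $N$ be large and $\bar W:=W_{4N}$. We claim that some $j\in[N,2N]$ has
\begin{align}\label{eq.low}
Z_j\le c_1\bar W/N
\end{align}
with $c_1$ independent of $N$. Let $\ell:=\lceil\bar W^{1/2}\rceil$, so that $\ell\asymp\bar W^{1/2}=o(N)$. By \eqref{eq.block}, some window $I\subset[N,2N)$ of $3\ell$ consecutive indices has $\sum_{l\in I}v_l\lesssim\ell\bar W/N^2$.

Pick $j$ in the first third of $I$ and $j'$ in its last third, with $v_j,v_{j'}\lesssim\bar W/N^2=o(1)$. By \eqref{eq.vC},
\begin{align*}
\omega_j|C_j|\lesssim\bar W/N,\qquad|C_j|+|C_{j'}|\lesssim\ell\bar W/N .
\end{align*}
The last term of \eqref{eq.A} has modulus at most $2\mu\eta_k\sqrt{v_k}$, and $\sum_{l\in I}\sqrt{v_l}\lesssim\bar W/N$ by the Cauchy--Schwarz inequality. Thus, for $j<l\le j'$,
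\begin{align*}
A_l=\pi_lA_j+\cO(\bar W/N),\qquad\pi_l:=r_j\cdots r_{l-1}\asymp1 .
\end{align*}
Summing over $l$ gives $\ell|A_j|\lesssim|C_{j'}-C_j|+\ell\bar W/N$. So $|A_j|\lesssim\bar W/N$, and \eqref{eq.low} follows.

\textbf{Step 3: induction over scales.} Let $K\ge1$, and suppose that $W_{4N}\le KW_N$. The constants below depend on neither $K$ nor $N$, provided that $N$ exceeds a threshold $N_0(K)$.

Put $c_2:=c_1e^{17c}$. If $Z_l\le c_2\bar W/N$ for $j\le l\le k$, where $k<16N$, then
\begin{align*}
\sum_{l=j}^kZ_l^2W_l^{-3/2}\le16c_2^2K^{3/2}\frac{\bar W^{1/2}}{N}\le1 .
\end{align*}
By \eqref{eq.energy} and \eqref{eq.low}, also $Z_{k+1}\le c_2\bar W/N$. Induction on $k$ gives
\begin{align}\label{eq.Zbound}
Z_k\le c_2\bar W/N,\qquad2N\le k\le16N .
\end{align}
It follows that $v_k\lesssim K\bar W/N^2$ on $[2N,4N]$, and $v_k\lesssim\bar W/N^2$ on $[4N,16N]$.

Among the last $\lceil N/\sqrt K\rceil$ indices up to $4N$, some $l$ has $D_l\le\sqrt K\bar W/N$. Hence $m_l\lesssim\sqrt K\bar W/N^2$. Applying \eqref{eq.mass} from $l$ onward gives, for $4N\le k\le16N$,
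\begin{align*}
m_k\lesssim\Big(\sqrt K+\frac{K}{\sqrt K}+1\Big)\frac{\bar W}{N^2}.
\end{align*}
Summing $D_k\asymp km_k$ yields $W_{16N}\le c_3\sqrt K\,W_{4N}$.

Now fix $K:=\max\{c_3^2,17\}$. The hypothesis $W_{4N}\le KW_N$ then passes from $N$ to $4N$. It holds for arbitrarily large $N$, because $W_k\lesssim k^2$. So it holds along a sequence $N,4N,16N,\dots$, and monotonicity gives $W_{4k}\lesssim W_k$. The other two claims follow from \eqref{eq.block} and \eqref{eq.Zbound}.

\subsection{Proof of Lemma \ref{lem.wkb}}

\textbf{Step 1: one iteration.} Let $d_k:=D_{k+1}/W_{k+1}$, and
\begin{align*}
\varepsilon_k:=|\eta_k-1+2\mu/k|+v_k\omega_k+k^{-2}.
\end{align*}
Lemma \ref{lem.double} gives $d_k\lesssim1/k$ and $v_k\omega_k\lesssim W_k^{1/2}/k^2\lesssim k^{-1-\nu}$. Thus $\varepsilon_k\lesssim1/k$ and $\sum_k\varepsilon_k<\infty$.

By \eqref{eq.z},
\begin{align*}
z_{k+1}=e^{\ii\varphi_k}z_k+\Delta_k+(e^{-\ii\varphi_k}-e^{-\ii\varphi_{k+1}})C_k .
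\end{align*}
Since $\omega_{k+1}=\omega_k\sqrt{1-d_k}$, the last two terms add up to
\begin{align*}
\Big[\frac{1-2\mu}{k}+\cO(\varepsilon_k)\Big]A_k
+\Big[\frac{2\mu\omega_k}{k}+\psi_0(\varphi_k)d_k+\cO(\varepsilon_k)\Big]\omega_kC_k
\end{align*}
where $\psi_0(\varphi):=-\ii e^{-\ii\varphi}/(2\cos(\varphi/2))$. Substituting \eqref{eq.AC},
\begin{align}\label{eq.lin}
z_{k+1}=e^{\ii\varphi_k}\big[(1+\alpha_k)z_k+(\beta_k+\cO(\varepsilon_k))\bar z_k\big].
\end{align}
Here $\alpha_k=\cO(1/k)$ and $\beta_k=\psi_1(\varphi_k)/k+\psi_2(\varphi_k)d_k$, for fixed smooth functions $\psi_1,\psi_2$ on $[0,\bar\varphi]$.

Regard $\eta_k$, $v_k$, $W_k$ and $W_{k+1}$ as given numbers. Then \eqref{eq.A} defines a linear map $(C_k,C_{k-1})\mapsto(C_{k+1},C_k)$ of determinant $r_k>0$. As $(C_0,C_{-1})=(a_0,0)\ne(0,0)$, we have $z_k\ne0$. The map $(C_k,C_{k-1})\mapsto z_k$ has determinant $\sin\varphi_k$. Computing the determinant of the real-linear map \eqref{eq.lin} in two ways gives
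\begin{align*}
|1+\alpha_k|^2+\cO(k^{-2})=r_k\frac{\sin\varphi_{k+1}}{\sin\varphi_k}.
\end{align*}
With $\zeta_k:=\bar z_k/z_k$, it follows from \eqref{eq.lin} that
\begin{align}\label{eq.log}
\log\frac{|z_{k+1}|^2}{|z_k|^2}=\log\frac{r_k\sin\varphi_{k+1}}{\sin\varphi_k}+2\re(\beta_k\zeta_k)+\cO(\varepsilon_k).
\end{align}

\textbf{Step 2: cancellation.} By \eqref{eq.lin}, $\zeta_{k+1}=e^{-2\ii\varphi_k}\zeta_k+\cO(1/k)$. Hence
\begin{align*}
\zeta_k=b_k(\zeta_k-\zeta_{k+1})+\cO(|b_k|/k),\qquad b_k:=\tfrac12-\tfrac{\ii}{2}\cot\varphi_k .
\end{align*}
Since $\varphi_k$ is monotone, the modulus and the total variation of $b_k$ on $[N,2N]$ are $\cO(W_N^{1/2})$. Summation by parts gives
\begin{align}\label{eq.cancel}
\Big|\sum_{k=N}^{N'}\zeta_k\Big|\lesssim W_N^{1/2}\lesssim N^{1-\nu},\qquad N\le N'\le2N .
\end{align}

Next we bound the variation of $\beta_k$. The update gives $|m_{k+1}-m_k|\lesssim(m_k+v_k)/k$ and $|a_{k+1}-a_k|\lesssim(|a_k|+\sqrt{v_k})/k$. As $a_k^2\le m_k$, also $|a_{k+1}^2-a_k^2|\lesssim(m_k+v_k)/k$. By \eqref{eq.y} and the implicit function theorem, $y_k$ is a smooth function of $(a_k^2,m_k)$ for large $k$.

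By \eqref{eq.block} and Lemma \ref{lem.double}, the variation of $1-y_k+m_k$ on $[N,2N]$ is therefore $\cO(W_N/N^2)$. That of $D_k$ is then $\cO(W_N/N)$, and those of $d_k$ and $\beta_k$ are $\cO(1/N)$. Since also $\beta_k=\cO(1/N)$ on this block, a second summation by parts and \eqref{eq.cancel} give $|\sum_{k=N}^{N'}\beta_k\zeta_k|\lesssim N^{-\nu}$. Adding over dyadic blocks shows that $\sum_k\beta_k\zeta_k$ converges.

\textbf{Step 3: conclusion.} Summing \eqref{eq.log} yields
\begin{align*}
E_k\asymp|z_k|^2\asymp\sin\varphi_k\prod_{j<k}r_j\asymp W_k^{-1/2}k^{1-2\mu}.
\end{align*}
In particular, $E_k\asymp E_N$ on $[N,2N]$. By \eqref{eq.AC},
\begin{align*}
\frac{A_k^2}{Z_k^2}=\frac{1+\re(e^{-\ii\varphi_k}\zeta_k)}{2},\quad
\frac{\omega_k^2C_k^2}{Z_k^2}=\frac{1-\re(e^{-2\ii\varphi_k}\zeta_k)}{2}.
\end{align*}
By \eqref{eq.cancel} and monotonicity of $\varphi_k$, each of these has average $\frac12+o(1)$ over $[N,2N)$. Finally, $v_k\lesssim W_k/k^2\to0$, so \eqref{eq.vC} gives $v_k\asymp\omega_k^2C_k^2/W_k$. Both block estimates follow.

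\subsection{Proof of Theorem \ref{thm.main}}

By Lemma \ref{lem.cond} i), condition \eqref{eq.cond} holds in all cases. Lemma \ref{lem.wkb} gives $\sum_{l=N}^{2N-1}l^{2\mu-1}v_l\asymp NW_N^{-3/2}$. Inserting this in \eqref{eq.mass}, block by block,
\begin{align}\label{eq.T}
m_k\asymp k^{-2\mu}T_k,\quad D_k\asymp k^{1-2\mu}T_k,\quad T_k:=1+\sum_{l<k}W_l^{-3/2}.
\end{align}
Lemma \ref{lem.double} and monotonicity of $W_k$ give, respectively,
\begin{align}\label{eq.TW}
W_k\gtrsim k^{2-2\mu}T_k,\qquad T_k\ge kW_k^{-3/2}.
\end{align}

\textbf{Case $\mu\le2/3$.} Since $T_k$ increases, summing $D_k$ and using \eqref{eq.TW} gives $W_k\asymp k^{2-2\mu}T_k$. Hence $T_{k+1}^{5/2}-T_k^{5/2}\asymp k^{3\mu-3}$. So $T_k\asymp1$ if $\mu<2/3$, and $T_k\asymp(\log k)^{2/5}$ if $\mu=2/3$.

\textbf{Case $2/3<\mu<3/2$.} Let $t:=(6-4\mu)/5\in(0,\frac23)$. The two bounds in \eqref{eq.TW} give $W_k\gtrsim k^t$. Then \eqref{eq.T} gives, in turn, $T_k\lesssim k^{1-3t/2}$, $D_k\lesssim k^{t-1}$ and $W_k\lesssim k^t$. Thus $T_k\asymp k^{1-3t/2}$, and $m_k\asymp k^{t-2}=k^{-4(1+\mu)/5}$.

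In these two cases $W_k\asymp k^2m_k$. Lemma \ref{lem.double} then gives $a_k^2\le E_k/k^2\lesssim m_k^2$. So $h_k\asymp m_k^2$, which is the claimed rate.

\textbf{Case $\mu=3/2$.} By \eqref{eq.T} and \eqref{eq.TW},
\begin{align*}
W_k^{5/2}-W_{k-1}^{5/2}\ge W_k^{3/2}D_k\gtrsim1/k
\end{align*}
so $W_k\gtrsim(\log k)^{2/5}$. Then \eqref{eq.T} gives $T_k\lesssim k(\log k)^{-3/5}$ and $W_k\lesssim(\log k)^{2/5}$. Hence $E_k/k^2\asymp k^{-4}(\log k)^{-1/5}$, while $m_k^2\lesssim k^{-4}(\log k)^{-6/5}$.

\textbf{Case $\mu>3/2$.} Here $T_k\lesssim k$ gives $D_k\lesssim k^{2-2\mu}$, so $W_k\asymp1$. Hence $E_k/k^2\asymp k^{-1-2\mu}$, while $m_k^2\lesssim k^{2-4\mu}$.

In the last two cases $h_k\asymp a_k^2+m_k^2\lesssim E_k/k^2$. By Lemma \ref{lem.wkb}, every block $[N,2N)$ with $N$ large contains an index with $a_k^2\gtrsim E_N/N^2$. Therefore $\bar h_k\asymp E_k/k^2$.

\subsection{Proof of Theorem \ref{thm.cd}}

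By scaling, take $R=1$ and $M=\mu$. As shown in Appendix \ref{app.plane}, CDh stays in the plane, with $\eta_k>0$, $\eta_k\to1$ and $a_k\to0$. Let $\Gamma_k>0$ be the eigengap of the $2\times2$ matrix $\X_k-\X^*$. Then $\Gamma_k\le\sqrt2\|\X_k-\X^*\|_F\le2\sqrt{h_k}$, and \eqref{eq.eig} gives
\begin{align*}
a_{k+1}=\eta_k(1-\theta_k/\Gamma_k)a_k .
\end{align*}
Suppose that $\limsup_kk^2h_k<\mu^2/4$. Then $\liminf_k\theta_k/\Gamma_k>2$, so $|a_k|$ eventually grows geometrically unless it is zero. Hence $a_0=0$, or $\Gamma_j=\theta_j$ for some $j$.

Each $\Gamma_j$ is a real-analytic function of the initialization on the connected set of positive definite $2\times2$ matrices. It is not identically $\theta_j$. Indeed, starting from $\mathrm{diag}(1,\epsilon)$, all atoms $\V_k$ equal $\X^*$, and $\Gamma_j\to0$ as $\epsilon\to0$. The exceptional initializations thus lie in a countable union of null sets.

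\end{document}
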